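\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\HR}{\mathcal{H}_{R_\infty}}
\newcommand{\Ltwo}{\mathcal{L}^2(\Omega)}
\newcommand{\R}{\mathbb{R}}

\title{A Direct Proof of the RKHS Norm Identity for\\
Permanental Processes with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LeDuc recently showed that, for a permanental process with a diffuse prior on
its fixed effects, the limiting penalty is half the squared norm of the
Reproducing Kernel Hilbert Space (RKHS) of the limiting equivalent kernel. The
original proof goes through convex duality. This note gives a shorter,
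elementary proof under the same assumptions: the limiting kernel satisfies two
linear equations, and together they are the reproducing property for the
penalty. The same computation shows that the kernel is positive semidefinite
and recovers the fixed effects.

\medskip\noindent
\textbf{Keywords:} Point processes, Reproducing Kernel Hilbert Spaces.
\end{abstract}

\section{Introduction}

A pattern of events in space or time, such as the positions of plants in a
survey plot, is often modeled as a Poisson process with an unknown intensity
$\lambda(s)$. In a permanental process \cite{mccullagh}, this intensity is built
from squares of Gaussian processes. With a single square, the integral of
$\lambda$ in the log-likelihood is a squared $\mathcal{L}^2$ norm. Flaxman, Teh
and Sejdinovic \cite{flaxman} used Mercer's theorem to merge this term with an
RKHS penalty, obtaining the squared norm of a second RKHS whose kernel is known
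as the equivalent kernel. The representer theorem then makes estimation a
finite-dimensional problem; see \cite{walder} for a Bayesian treatment.

To allow for covariates $x_1,\dots,x_p$, LeDuc \cite{leduc} studied the model
\begin{equation}\label{eq:model}
  \lambda(s)=\frac c2 f(s)^2,\qquad
  f(s)=g(s)+\sum_{j=1}^p\beta_jx_j(s),\qquad g\sim\mathcal{GP}(0,k),
\end{equation}
with a Gaussian prior of scale $\tau$ on $\beta$. As $\tau\to\infty$, the
penalty tends to a functional $Q_\infty$ and the equivalent kernel operator
tends to an operator $R_\infty$. The main result of that paper
\cite[Proposition 2.2]{leduc} is the identity
\begin{equation}\label{eq:main}
  Q_\infty(f)=\tfrac12\|f\|_{R_\infty}^2 .
\end{equation}
Its proof, the only one we know of, first shows by weak compactness that
$Q_\infty$ is lower semicontinuous. It then computes the convex conjugate of
$Q_\infty$ using two infimal convolutions and a Lagrange multiplier, conjugates
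again, and applies the Fenchel--Moreau theorem.

Here we prove Eq.~\eqref{eq:main} by checking the reproducing property
directly. The statement, the formula for the kernel and the two passages to the
limit are LeDuc's, and our contribution is the proof in
Section~\ref{sec:penalty}. Its ingredients have precedents. Without fixed
effects, Kim, Asami and Toda \cite{kim} characterize the equivalent kernel by a
Fredholm integral equation. We use that equation with $p$ additional unknowns
and $p$ side conditions, as in the linear system for a smoothing spline
\cite{wahba}, and the device of projecting out the null space of the penalty
also comes from spline theory. Thomas-Agnan \cite{thomasagnan} computes
reproducing kernels for an $\mathcal{L}^2$ norm combined with a Sobolev
seminorm. Closest in spirit, Cheng and Shang \cite[Proposition 2.1]{cheng} find
the representer of evaluation for such a norm in a partially linear model.
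Their identifiability assumption excludes covariates that are functions of the
argument of $g$, which is the situation in Eq.~\eqref{eq:model}.

\section{The RKHS of the Diffuse-Prior Limit}

We first fix the setting and rederive the limiting kernel and penalty, so that
no result of \cite{leduc} or \cite{flaxman} is assumed. We then show that the
two correspond. Apart from elementary Hilbert space theory, we use only the
Moore--Aronszajn theorem \cite{aronszajn}: for every symmetric positive
semidefinite kernel $r$ on a set, there is exactly one Hilbert space of
functions on that set in which each $r(s,\cdot)$ lies and represents evaluation
at $s$.

\subsection{Assumptions}

The assumptions are those of \cite{leduc}. Let $c,\gamma>0$, and let $\Omega$ be
a compact domain with a finite Borel measure $\mu$. We write
$\inprod{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the inner product and norm of
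$\Ltwo=\mathcal{L}^2(\Omega,\mu)$. The kernel $k$ is continuous, symmetric and
positive semidefinite, with RKHS $(\HK,\inprod{\cdot}{\cdot}_K)$, sections
$k_s=k(s,\cdot)$, and integral operator $Kh(s)=\inprod{k_s}{h}$. The functions
$x_1,\dots,x_p$ are continuous and are linearly independent in $\Ltwo$. Put
\[
  X\beta=\sum_{j=1}^p\beta_jx_j,\qquad
  N=\operatorname{span}\{x_1,\dots,x_p\},\qquad V=\HK+N,
\]
so that $X^*h=(\inprod{x_j}{h})_{j=1}^p$. Nothing is assumed about $\HK\cap N$.

We recall two standard facts. First, $s\mapsto k_s$ is continuous and bounded in
$\HK$, so $\HK\subset C(\Omega)$ and the natural map $J:\HK\to\Ltwo$ is bounded.
Its adjoint is $J^*h(s)=\inprod{k_s}{J^*h}_K=\inprod{k_s}{h}=Kh(s)$. That is,
\begin{equation}\label{eq:adjoint}
  Kh\in\HK\quad\text{and}\quad \inprod{g}{Kh}_K=\inprod{g}{h}
  \qquad\text{for } g\in\HK,\ h\in\Ltwo .
\end{equation}
Second, $K=JJ^*$ is positive on $\Ltwo$, so
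\[
  A=cK+\gamma I\qquad\text{and}\qquad S=X^*A^{-1}X\in\R^{p\times p}
\]
are self-adjoint, positive and invertible. For continuous $h$, we always take
for $A^{-1}h$ its continuous representative $\gamma^{-1}(h-cKA^{-1}h)$. The
equation $A(A^{-1}h)=h$ then holds at every point of $\Omega$.

\subsection{The Model for finite $\tau$}

Given events $s_1,\dots,s_d$, the estimator of \cite{leduc} maximizes
\begin{equation}\label{eq:likelihood}
  \ell_\tau(f)=\sum_{i=1}^d\log\Big(\frac c2f(s_i)^2\Big)-Q_\tau(f),
\end{equation}
where
\begin{equation}\label{eq:Qtau}
  Q_\tau(f)=\frac c2\|f\|_2^2+\frac\gamma2\inf_{f=g+X\beta}
  \big(\|g\|_K^2+\tau^{-2}|\beta|^2\big).
\end{equation}
The infimum is over $g\in\HK$ and $\beta\in\R^p$, and $Q_\tau=+\infty$ outside
$V$. The associated equivalent kernel operator is
$R_\tau=K_\tau(cK_\tau+\gamma I)^{-1}$, where $K_\tau=K+\tau^2XX^*$.

\subsection{The Limiting Kernel}

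By the Woodbury identity,
\[
  R_\tau=\frac1c\Big(I-\gamma\big(A+c\tau^2XX^*\big)^{-1}\Big)
  =KA^{-1}+\frac\gamma cA^{-1}X\Big(S+\frac{1}{c\tau^2}I\Big)^{-1}X^*A^{-1}.
\]
Only a $p\times p$ matrix depends on $\tau$, so $R_\tau$ converges in operator
norm to
\[
  R_\infty=KA^{-1}+\frac\gamma cA^{-1}XS^{-1}X^*A^{-1}.
\]
Let $a_j=A^{-1}x_j$ and $a(s)=(a_1(s),\dots,a_p(s))^\top$. Since
$KA^{-1}h(s)=\inprod{A^{-1}k_s}{h}$, the operator $R_\infty$ has the integral
kernel
\begin{equation}\label{eq:kernel}
  r_\infty(s,t)=(A^{-1}k_s)(t)+\frac\gamma c\,a(s)^\top S^{-1}a(t).
\end{equation}
The first term equals $\gamma^{-1}\big(k(s,t)-c\inprod{k_t}{A^{-1}k_s}\big)$, so
$r_\infty$ is continuous and symmetric. This is the kernel of
\cite[Eq.~(16)]{leduc}. We need just two equations for its sections.

\begin{lemma}\label{lem:two}
For $s\in\Omega$, let $r_s=r_\infty(s,\cdot)$ and
$b_s=\frac\gamma cS^{-1}a(s)$. Then
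\begin{align}
  cKr_s+\gamma r_s&=k_s+Xb_s,\label{eq:fredholm}\\
  c\inprod{n}{r_s}&=n(s)\qquad\text{for all } n\in N.\label{eq:side}
\end{align}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:kernel} says that $r_s=A^{-1}(k_s+Xb_s)$, which gives
Eq.~\eqref{eq:fredholm}. Since $A^{-1}$ is self-adjoint, it also gives
\[
  c\inprod{x_j}{r_s}=c\inprod{a_j}{k_s}+c(Sb_s)_j
  =cKa_j(s)+\gamma a_j(s)=x_j(s).\qedhere
\]
\end{proof}

\subsection{The Limiting Penalty}\label{sec:penalty}

The penalties in Eq.~\eqref{eq:Qtau} decrease with $\tau$. Exchanging the
infimum over $\tau$ with the infimum over decompositions gives their pointwise
limit,
\begin{equation}\label{eq:Qinfty}
  Q_\infty(f)=\frac c2\|f\|_2^2+\frac\gamma2\inf_{f=g+X\beta}\|g\|_K^2,
\end{equation}
which is finite exactly on $V$. We can now prove the main result.

\begin{prop}[LeDuc]\label{prop:main}
The kernel $r_\infty$ is positive semidefinite, its RKHS is $\HR=\HK+N$, and
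$Q_\infty(f)=\frac12\|f\|_{R_\infty}^2$ for every $f$ in this space.
\end{prop}

\begin{proof}
Let $G$ be the orthogonal complement in $\HK$ of the finite-dimensional space
$\HK\cap N$. Then $V$ is the direct sum of $G$ and $N$. Let $P:V\to G$ be the
projection along $N$. The functions $g$ admitted in Eq.~\eqref{eq:Qinfty} are
$Pf+n$ with $n\in\HK\cap N$, and by Pythagoras $Pf$ is the unique one of least
norm. Hence $2Q_\infty(f)=[f,f]$ on $V$, where
\[
  [f,h]=c\inprod{f}{h}+\gamma\inprod{Pf}{Ph}_K .
\]

\emph{This form makes $V$ a Hilbert space.} If $[f,f]=0$, then $f\in N$ and
$\|f\|_2=0$, so $f=0$ by the independence of the $x_j$. On $G$ the new norm is
equivalent to $\|\cdot\|_K$, because $J$ is bounded, so $G$ is complete. By the
projection theorem, $V$ is the $[\cdot,\cdot]$-orthogonal sum of $G$ and a space
of dimension $p$, and is therefore complete too.

\emph{Its reproducing kernel is $r_\infty$.} Fix $s\in\Omega$ and set
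\[
  Lf=f(s)-c\inprod{f}{r_s}\quad(f\in V),\qquad u_s=k_s-cKr_s\in\HK .
\]
Then $L=0$ on $N$ by Eq.~\eqref{eq:side}, and $L=\inprod{\cdot}{u_s}_K$ on $\HK$
by Eq.~\eqref{eq:adjoint}. Comparing the two on $\HK\cap N$ shows that
$u_s\in G$. Eq.~\eqref{eq:fredholm} reads $\gamma r_s=u_s+Xb_s$, so $r_s\in V$
and $\gamma Pr_s=u_s$. For every $f\in V$ we have $f-Pf\in N$, and hence
\[
  f(s)-c\inprod{f}{r_s}=Lf=L(Pf)=\inprod{Pf}{u_s}_K=\gamma\inprod{Pf}{Pr_s}_K .
\]
This is the reproducing property $f(s)=[f,r_s]$. In particular,
$r_\infty(s,t)=[r_s,r_t]$ is positive semidefinite, and $(V,[\cdot,\cdot])$ is
its RKHS by uniqueness.
\end{proof}

With the usual convention that the norm is $+\infty$ outside $\HR$,
Eq.~\eqref{eq:main} thus holds for all $f$.

\begin{remark}
In \cite{leduc}, the two sides of Eq.~\eqref{eq:main} are regarded as
functionals on $\Ltwo$. When $\mu$ has full support, a class in $\Ltwo$ has at
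most one continuous representative, and this is the same statement. For general
$\mu$, the identity on $\Ltwo$ follows from Proposition~\ref{prop:main} by
taking the infimum of each side over the representatives of a class.
\end{remark}

The finite-dimensional form of the estimator \cite[Corollary 2.1]{leduc} follows
by the usual representer argument \cite{scholkopf}.

\begin{corollary}\label{cor:representer}
Let $\ell_\infty$ be given by Eq.~\eqref{eq:likelihood} with the penalty
$Q_\infty$. Every maximizer at which $\ell_\infty$ is finite has the form
$f=\sum_{i=1}^d\alpha_ir_{s_i}$ with $\alpha\in\R^d$.
\end{corollary}

\begin{proof}
Projecting $f$ orthogonally in $\HR$ onto the span of the $r_{s_i}$ preserves
each value $f(s_i)=[f,r_{s_i}]$. It strictly lowers $Q_\infty(f)=\frac12[f,f]$
unless $f$ already lies in that span.
\end{proof}

\section{Recovering the Fixed Effects}

To interpret a fitted model, one needs $g$ and $\beta$ separately. The proof of
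Proposition~\ref{prop:main} has already split each $r_s$ in this way, so it only
remains to add up the pieces.

\begin{prop}
If $f=\sum_{i=1}^d\alpha_ir_{s_i}$, then $f=\hat g+X\hat\beta$, where
\[
  \hat g=\frac1\gamma\Big(\sum_{i=1}^d\alpha_ik_{s_i}-cKf\Big)\in\HK,\qquad
  \hat\beta=\frac1c\,S^{-1}\sum_{i=1}^d\alpha_i\,a(s_i).
\]
This is the only decomposition attaining the infimum in Eq.~\eqref{eq:Qinfty}.
\end{prop}

\begin{proof}
Multiply the identities $\gamma r_{s_i}=u_{s_i}+Xb_{s_i}$ and
$\gamma Pr_{s_i}=u_{s_i}$ by $\alpha_i/\gamma$ and sum over $i$. The first gives
$f=\hat g+X\hat\beta$. The second gives $\hat g=Pf$, the unique minimizing $g$,
and this determines $\hat\beta$ because $X$ is injective.
\end{proof}

These are the coefficients found in \cite[Proposition 3.1]{leduc}. The
minimality statement matters when $\HK\cap N\ne\{0\}$. In that case $f$ has many
decompositions, and LeDuc's formula returns the one selected by the penalty.

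\section{Discussion}

The correspondence between the limiting kernel and the limiting penalty comes
down to the two equations of Lemma~\ref{lem:two}. Eq.~\eqref{eq:side} is the
reproducing property on the fixed effects, where only the $\mathcal{L}^2$ part
of the penalty acts, and Eq.~\eqref{eq:fredholm} extends it to $\HK$. No weak
compactness, convex duality or eigenfunction expansion is involved. The
existence of $\HR$, the norm identity and the recovery of $\beta$, which have
three separate proofs in \cite{leduc}, come from one computation. Taking $p=0$
gives the norm identity of \cite{flaxman} as a special case.

The two equations may also be of use in computation. They form a linear system
for the pair $(r_s,b_s)$, and any quadrature rule with positive weights under
which the $x_j$ remain independent is an admissible choice of $\mu$.
Proposition~\ref{prop:main} therefore holds exactly for the discretized
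likelihood, including at event locations that are not quadrature nodes. We have
not studied how the quadrature error affects $\hat\beta$.

\end{document}
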